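\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Wk}{\mathtt{Wk}}
\DeclareMathOperator{\jac}{jac}

\title{Multilevel Particle Estimation of Failure Probabilities\\ below the Monte Carlo Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the computation of a failure probability to root mean square error $\eps$ when one model solve of accuracy $\delta$ costs $\delta^{-\gamma}$. For $\gamma<2$, both the particle method of Aylwin and Pinto and multilevel Monte Carlo with selective refinement have work $O(\eps^{-2})$. We reduce this to $o(\eps^{-2})$ for every fixed problem, without a mixing hypothesis. If the quantity of interest has H\"older smoothness $k\ge1$ in $s$ uniform parameters, we obtain the exponent $\gamma+\tau-\gamma\tau/2<2$, where $\tau=2(s-1)/(2k+s-1)$. If the discretization also converges in the H\"older norm, the exponent is $\max\{\gamma,\tau\}$, and for $\gamma>\tau$ the probability costs as much as a bounded number of solves on the finest level. Lower bounds show that the rates for H\"older problems, including logarithmic factors, are optimal among all adaptive randomized methods. The limit surface may be singular, and the operations performed outside the solver are accounted for.
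\end{abstract}

\section{Introduction}
Uncertainty quantification for partial differential equations has to balance the error of sampling the parameters against the error of discretizing the equation. Multilevel methods do so by placing most samples on coarse discretizations \cite{Giles,HS,TJWG}. Failure probabilities are a difficult case for these methods, because the integrand is the indicator of the event that a Quantity of Interest (QoI) crosses a threshold.

Elfverson, Hellman and M{\aa}lqvist \cite{EHM} deal with the discontinuity by refining a sample only while its sign is in doubt. Haji-Ali, Spence and Teckentrup \cite{HST} extend this approach to unbounded discretization errors. Aylwin and Pinto \cite{AP} reach the rates of \cite{EHM}, up to logarithms and under a mixing hypothesis, with a Multilevel Interacting Particle System (MLIPS). None of these work bounds is below the Monte Carlo cost $\eps^{-2}$. A second line of work uses regularity in the parameters. Li and Xiu \cite{LX} call the true model only where a surrogate is close to the threshold. Bernard, Cohen, Guyader and Malrieu \cite{BCGM} find the optimal deterministic rate for a Lipschitz QoI with exact evaluations. Croci, Haji-Ali and Powell \cite{CHP} approximate the limit surface to higher order from inexact evaluations. The bounds of these two papers are worse than $\eps^{-2}$ when the dimension is large relative to the smoothness. Quasi-Monte Carlo rules with preintegration \cite{GKS} converge faster than Monte Carlo in high dimension, but require monotonicity in one parameter.

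In this article we improve the main theorem of \cite{AP}, and with it the bound of \cite{EHM}. We first enclose the limit surface in a thin band by local interpolation, and then run a particle system inside that band. For $\gamma<2$, any amount of H\"older regularity, in any dimension, gives an exponent below $2$. For smoothness at least one we determine the optimal work up to constants.

Several ingredients are borrowed. The selection of particles near the limit surface comes from \cite{EHM,AP}, the dyadic subdivision from \cite{BCGM}, and the band around a surrogate from \cite{LX}. Approximating first and sampling the remainder goes back to Bakhvalov \cite{Bak}, as do lower bounds by random bumps; see \cite{HS} for a multilevel version. To our knowledge, the resulting exponents and their optimality are new.

\subsection{Paper Layout}
Section~\ref{sec:context} states the assumptions and Section~\ref{sec:known} recalls the known bounds. Section~\ref{sec:method} constructs the estimator and ends with the main result, Theorem~\ref{thm:main}, and a variant that is independent of the dimension. Section~\ref{sec:lower} proves optimality, Section~\ref{sec:examples} gives examples and Section~\ref{sec:concl} concludes. The sample sizes and a cubature lemma are treated in the appendices.

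\subsection{Notation}
We write $\{a:b\}$ for the integers from $a$ to $b$. Constants hidden in $\lesssim$, $\gtrsim$ and $\asymp$ may depend on the dimension and on the constants and exponents in the assumptions, but not on any level. A positive sequence \emph{decays geometrically} if the ratios of consecutive terms are bounded by such a constant smaller than one.

For real $k>0$ let $m:=\lceil k\rceil-1$ and $\kappa:=\min\{k,1\}$. The norm $\|f\|_{C^k}$ is the largest of the supremum norms of the derivatives of order at most $m$ and the $(k-m)$-H\"older constants of those of order $m$. Distances are taken in the maximum norm. In particular, $k=1$ means Lipschitz continuity.

\section{General Context}\label{sec:context}
\subsection{Problem Setting and Numerical Approximation}
Let $\mu$ be a Borel probability measure on a compact set $\cP\subset\IR^s$. Any such measure is the image of the uniform measure under a measurable map $\Psi:[0,1]^s\to\cP$, and we suppose that samples are generated in this way. Given a measurable QoI $G:\cP\to\IR$, we wish to compute
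\[
P:=\mu(G<0).
\]
We can evaluate only measurable approximations $G_\ell$, $\ell\in\IN_0$. One evaluation of $G_\ell$ is called a \emph{solve} and costs $W_\ell$. The next two assumptions are those of \cite{AP}.

\begin{assumption}\label{as:num}
There are $\alpha\in(0,1)$ and $q,r,C_G>0$ such that $\sup_\cP|G-G_\ell|\le C_G\alpha^{q\ell}$ and $W_\ell\lesssim\alpha^{-r\ell}$ for all $\ell\in\IN_0$.
\end{assumption}

\begin{assumption}\label{as:prob}
There is $C_0>0$ such that $\mu(|G|\le t)\le C_0t$ for all $t>0$.
\end{assumption}

It is equivalent to require the last bound for small $t$ only. Throughout, $L\in\IN$ is the finest level and
\[
\delta_\ell:=\alpha^{q\ell},\qquad \eps:=\delta_L,\qquad \gamma:=r/q,\qquad \Delta_\ell:=G_\ell-G_{\ell-1},\qquad G_{-1}:=0.
\]
Thus $W_\ell\lesssim\delta_\ell^{-\gamma}$. As in \cite{AP}, the work $\Wk$ of an estimator is the total cost of its solves. Separately, we count \emph{elementary operations}: real arithmetic, comparisons, rounding, elementary functions, uniform random numbers, and extraction of the real roots of a univariate polynomial whose degree is bounded in terms of $s$ and $k$.

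\subsection{Parametric Regularity}
Some of our results use one or both of the following conditions.

\begin{assumption}\label{as:reg}
The measure $\mu$ is uniform on $\cP=[0,1]^s$ with $s\ge2$, and $\|G\|_{C^k}\le C_1$ for some $k,C_1>0$.
\end{assumption}

\begin{assumption}\label{as:mixed}
In addition, $\|G-G_\ell\|_{C^k}\le C_1\delta_\ell$ for all $\ell\in\IN_0$.
\end{assumption}

Assumption~\ref{as:reg} allows the $G_\ell$ to be discontinuous. Neither assumption prevents $\nabla G$ from vanishing on $\{G=0\}$. We define
\begin{equation}\label{eq:tau}
\theta:=\frac{s-\kappa}{k},\qquad \tau:=\frac{2\theta}{2+\theta}\in(0,2),\qquad\text{so that}\qquad \frac{\tau}{\theta}=1-\frac\tau2=\frac{2}{2+\theta}.
\end{equation}

Let $I_j$ denote tensor Lagrange interpolation of degree $m$ in each variable on every dyadic cube of side $2^{-j}$, at rescaled copies of a fixed set of interior nodes. Faces are assigned so that the cubes of each generation $j$ partition $\cP$. Scaling and Taylor's theorem give
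\begin{equation}\label{eq:interp}
\sup|I_jf|\lesssim\sup|f|,\qquad \sup|f-I_jf|\lesssim2^{-kj}\|f\|_{C^k}.
\end{equation}

\section{Known Monte Carlo Bounds}\label{sec:known}
The following work bounds for a root mean square error of order $\eps$ serve as our benchmark.
\begin{center}
\begin{tabular}{l|ccc}
 & $\gamma<2$ & $\gamma=2$ & $\gamma>2$\\ \hline
MLIPS \cite[Section 4.4]{AP} & $\eps^{-2}$ & $L^4\eps^{-2}$ & $L\eps^{-\gamma}$\\
Selective refinement \cite{EHM} & $\eps^{-2}$ & $L^2\eps^{-2}$ & $\eps^{-\gamma}$
\end{tabular}
\end{center}
The first row needs Assumptions~\ref{as:num} and~\ref{as:prob}, and Markov kernels that satisfy a minorization condition uniformly in the level. The second row bounds the expected work and is stated for a Lipschitz distribution function.

For $k\ge1$, resolving the whole limit surface to accuracy $\eps$ by local interpolation takes of the order of $\eps^{-\theta}$ solves on the finest level, that is, work $\eps^{-\gamma-\theta}$. This is the rate of \cite{BCGM} when $k=1$ and solves have unit cost. It corresponds to the rate of \cite{CHP} for uniformly bounded errors.

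\section{Multilevel Particle System on an Enclosure}\label{sec:method}
We decompose $P$ in Section~\ref{ssec:dec} and analyse the particle system in Section~\ref{ssec:ips}. Section~\ref{ssec:enc} constructs its initial distribution, and Section~\ref{ssec:main} combines these steps.

\subsection{Decomposition of the Failure Probability}\label{ssec:dec}
Let $\dagger$ be an extra point, which stands for a discarded sample.

\begin{definition}
An \emph{enclosure} consists of
\begin{itemize}
\item disjoint measurable sets $S,B\subseteq\cP$ with $S\subseteq\{G<0\}\subseteq S\cup B$;
\item a number $\widehat S$ with $|\widehat S-\mu(S)|\le\eps$;
\item a finite measure $\lambda$ on $B\cup\{\dagger\}$, of known mass $\Lambda$, with $\lambda|_B\le\mu$ and $\lambda(B)\ge\mu(B)-\eps$.
\end{itemize}
The \emph{trivial enclosure} has $S=\emptyset$, $\widehat S=0$, $B=\cP$ and $\lambda=\mu$.
\end{definition}

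Fix an enclosure and a first level $\ell_0\le L$. Suppose that we have functions $F_\ell:B\to\IR$, each evaluated with one solve of level $\ell$, and positive numbers $b_{\ell_0},\dots,b_{L+1}$ such that
\begin{equation}\label{eq:hier}
\Lambda\lesssim b_{\ell_0},\qquad b_{L+1}\lesssim\eps,\qquad \sup_B|F_\ell-G|\le C_Fb_{\ell+1}\quad\text{for }\ell\in\{\ell_0:L\},
\end{equation}
with a constant $C_F$. Put $A_{\ell_0}:=B\cup\{\dagger\}$ and
\[
A_{\ell+1}:=\{y\in A_\ell\cap B:\ |F_\ell(y)|\le C_Fb_{\ell+1}\},\qquad
D_\ell:=\{y\in A_\ell\cap B:\ F_\ell(y)<-C_Fb_{\ell+1}\}.
\]
Thus $D_\ell$ consists of the points whose failure is first certified on level $\ell$. Let $D:=\bigcup_{\ell=\ell_0}^LD_\ell$.

\begin{lemma}\label{lem:bias}
Under Assumption~\ref{as:prob} and \eqref{eq:hier}, we have $\lambda(A_\ell)\lesssim b_\ell$ for $\ell\in\{\ell_0:L+1\}$, and $|P-\widehat S-\lambda(D)|\lesssim\eps$.
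\end{lemma}
\begin{proof}
On $A_{\ell+1}$ we have $|G|\le2C_Fb_{\ell+1}$, so $\lambda(A_{\ell+1})\le\mu(A_{\ell+1})\lesssim b_{\ell+1}$. Also $\lambda(A_{\ell_0})=\Lambda$. At the points of $B$ in $A_\ell\setminus A_{\ell+1}$, the functions $G$ and $F_\ell$ have the same sign. Hence $D\subseteq B\cap\{G<0\}\subseteq D\cup A_{L+1}$, and $0\le P-\mu(S)-\mu(D)\lesssim\eps$. Finally, $\mu-\lambda$ is a positive measure on $B$ of mass at most $\eps$, so $|\mu(D)-\lambda(D)|\le\eps$.
\end{proof}

\subsection{Interacting Particle System}\label{ssec:ips}
We use the selection and resampling steps of \cite{AP}, and omit the Markov moves.

\begin{definition}\label{def:est}
Let $N_{\ell_0},\dots,N_L\ge1$ be real numbers and set $\Gamma_{\ell_0}:=\lambda$. For $\ell=\ell_0,\dots,L$ proceed as follows.
\begin{enumerate}
\item Let $Z_\ell$ be the mass of $\Gamma_\ell$. If $Z_\ell=0$, set all remaining measures to zero and stop.
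\item Draw $\lceil N_\ell\rceil$ independent points from $\Gamma_\ell/Z_\ell$. Let $\widehat\Gamma_\ell$ give mass $Z_\ell/\lceil N_\ell\rceil$ to each draw.
\item Evaluate $F_\ell$ at the draws other than $\dagger$, and let $\Gamma_{\ell+1}$ be the restriction of $\widehat\Gamma_\ell$ to $A_{\ell+1}$.
\end{enumerate}
The estimator is $\widehat P:=\widehat S+\sum_{\ell=\ell_0}^L\widehat\Gamma_\ell(D_\ell)$.
\end{definition}

In every run, these steps have work at most $2\sum_\ell N_\ell W_\ell$. The next proposition shows that mixing is unnecessary when the population shrinks faster than the bounds $b_\ell$.

\begin{proposition}\label{prop:ips}
Let Assumption~\ref{as:prob} and \eqref{eq:hier} hold, and let $N_\ell$ and $N_\ell/b_\ell$ decay geometrically on $\{\ell_0:L\}$. Then
\[
\IE\big(|\widehat P-P|^2\big)\lesssim\eps^2+\sum_{\ell=\ell_0}^L\frac{b_\ell^2}{N_\ell}.
\]
\end{proposition}
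\begin{proof}
Condition on the draws of the levels before $\ell$. For measurable sets $E\subseteq E'$, the variable $\widehat\Gamma_\ell(E)$ then has mean $\Gamma_\ell(E)$, and
\begin{equation}\label{eq:cov}
\operatorname{Cov}\big(\widehat\Gamma_\ell(E),\widehat\Gamma_\ell(E')\big)=\frac{Z_\ell\Gamma_\ell(E)-\Gamma_\ell(E)\Gamma_\ell(E')}{\lceil N_\ell\rceil}\le\frac{Z_\ell\Gamma_\ell(E)}{N_\ell}.
\end{equation}
Let $X_\ell:=\sum_{i<\ell}\widehat\Gamma_i(D_i)+\Gamma_\ell(D)$, where all sums start at $\ell_0$. The set $D\cap A_\ell$ is the disjoint union of $D_\ell$ and $D\cap A_{\ell+1}$, so $X_{\ell+1}-X_\ell=\widehat\Gamma_\ell(D)-\Gamma_\ell(D)$. Thus $X_\ell$ is a martingale with $X_{\ell_0}=\lambda(D)$ and $X_{L+1}=\widehat P-\widehat S$. By \eqref{eq:cov},
\[
\IE(\widehat P)=\widehat S+\lambda(D),\qquad \operatorname{Var}(\widehat P)\le\sum_\ell\frac{\IE(Z_\ell^2)}{N_\ell}.
\]
In view of Lemma~\ref{lem:bias}, it remains to show that $\IE(Z_\ell^2)\lesssim b_\ell^2$.

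Let $E\subseteq A_\ell$. For $i\in\{\ell_0:\ell\}$, both $\Gamma_i(E)$ and $\Gamma_i(A_\ell)$ are martingales, and $\Gamma_\ell(A_\ell)=Z_\ell$. Summing the covariances of their increments with \eqref{eq:cov} gives
\[
\IE\big(Z_\ell\Gamma_\ell(E)\big)\le\lambda(A_\ell)\lambda(E)+\sum_{i<\ell}\frac{\IE\big(Z_i\Gamma_i(E)\big)}{N_i}.
\]
By induction on $\ell$, we obtain $\IE(Z_\ell\Gamma_\ell(E))\le(\lambda(A_\ell)+w_\ell)\lambda(E)$ for all $E\subseteq A_\ell$, where
\[
w_{\ell_0}:=0,\qquad w_{\ell+1}:=w_\ell+\frac{\lambda(A_\ell)+w_\ell}{N_\ell}.
\]
Since $N_\ell$ decays geometrically and $N_L\ge1$, we have $\sum_iN_i^{-1}\lesssim1$. Since $b_i/N_i$ grows geometrically,
\[
w_\ell\le\exp\Big(\sum_iN_i^{-1}\Big)\sum_{i<\ell}\frac{\lambda(A_i)}{N_i}\lesssim\sum_{i<\ell}\frac{b_i}{N_i}\lesssim\frac{b_\ell}{N_\ell}\le b_\ell.
\]
The choice $E=A_\ell$ now gives $\IE(Z_\ell^2)\lesssim b_\ell^2$.
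\end{proof}

The sample sizes are supplied by the following lemma, proved in Appendix~\ref{app:samples}.

\begin{lemma}\label{lem:sizes}
Let $\chi\in(0,2]$ and $\ell_0\le L$. There are $N_{\ell_0},\dots,N_L\ge1$ such that, with
\[
\beta_\ell:=\delta_\ell N_\ell^{1/2-1/\chi},\qquad b_\ell:=\beta_\ell+\eps,\qquad b_{L+1}:=\eps,
\]
the sequences $N_\ell$, $\beta_\ell$ and $N_\ell/b_\ell$ decay geometrically, $\sum_\ell b_\ell^2/N_\ell\lesssim\eps^2$, and
\begin{equation}\label{eq:worksum}
\sum_{\ell=\ell_0}^LN_\ell\delta_\ell^{-\gamma}\lesssim
\begin{cases}
\eps^{-\chi}\delta_{\ell_0}^{\chi-\gamma}&\text{if }\gamma<\chi,\\
L^{1+\chi/2}\eps^{-\chi}&\text{if }\gamma=\chi,\\
\eps^{-\gamma}&\text{if }\gamma>\chi.
\end{cases}
\end{equation}
If $\gamma<\chi$, then $N_{\ell_0}=(\delta_{\ell_0}/\eps)^\chi$. If $\gamma>\chi$, then $N_{\ell_0}\le\eps^{-\gamma'}$ for a fixed $\gamma'<\gamma$. If $\ell_0=0$, then $\beta_0\gtrsim\eps$.
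\end{lemma}

\subsection{Construction of the Enclosure}\label{ssec:enc}
Our sets $S$ and $B$ will be defined by polynomial inequalities. Measuring them by Monte Carlo would take $\eps^{-2}$ operations and cancel the gain. The next lemma, proved in Appendix~\ref{app:cub}, avoids this. Its constant does not depend on the coefficients of the polynomial, which is why singular limit surfaces cause no difficulty.

\begin{lemma}\label{lem:cub}
Let $\mu$ be uniform on $[0,1]^s$, let $p$ be a real polynomial of degree at most $d$, and let $e>0$. There is a family of finitely supported positive measures $\nu^U$ on $[0,1]^s$, indexed by $U\in[0,1)^s$, with the following properties.
\begin{enumerate}
\item[(a)] Each $\nu^U$ is computed in at most $C(s,d)\log^{2s}(2/\eps)$ elementary operations.
\item[(b)] For every $U$ we have $|\nu^U(A)-\mu(A)|\le\eps$, both for $A=\{p<-e\}$ and for $A=\{|p|\le e\}$.
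\item[(c)] If $U$ is uniformly distributed, then $\IE(\nu^U)\le\mu$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:enc}
Let Assumptions~\ref{as:prob} and~\ref{as:reg} hold and let $J\lesssim L$. For $j\in\{0:J\}$, let $p_j$ belong to the range of $I_j$ and satisfy
\begin{equation}\label{eq:pj}
\sup|p_j-G|\le e_j:=C_p2^{-kj}
\end{equation}
with a constant $C_p$. Then one can construct an enclosure with $\Lambda\lesssim2^{-kJ}+\eps$ that uses $p_j$ only on a family $\cQ_j$ of $\lesssim2^{(s-\kappa)j}$ cubes of generation $j$. The parents of the cubes of $\cQ_{j+1}$ belong to $\cQ_j$, and $\cQ_J$ covers $B$. The construction takes $\lesssim L^{2s}2^{(s-\kappa)J}$ elementary operations, and a draw from $\lambda/\Lambda$ takes $\lesssim L^{2s}$.
\end{proposition}
\begin{proof}
Start from $\cQ_0:=\{\cP\}$. Let $j<J$ and let $Q\in\cQ_j$ have centre $c_Q$. On $Q$ we have
\[
|G-p_j(c_Q)|\le t_j:=e_j+sC_12^{-\kappa j}\lesssim2^{-\kappa j}.
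\]
If $p_j(c_Q)<-t_j$, add $Q$ to $S$. If $p_j(c_Q)>t_j$, discard $Q$. Otherwise, put its children in $\cQ_{j+1}$. In this last case $|G|\le2t_j$ on $Q$, so Assumption~\ref{as:prob} gives $\#\cQ_{j+1}\lesssim2^{(s-\kappa)j}$.

For $Q\in\cQ_J$, add $Q\cap\{p_J<-e_J\}$ to $S$ and $Q\cap\{|p_J|\le e_J\}$ to $B$. Then $S\subseteq\{G<0\}\subseteq S\cup B$, and $\mu(B)\le2C_0e_J$. If $\cQ_J$ is empty, then $P$ is a known sum of volumes of cubes, and we take $\widehat S=P$ and $\lambda=0$.

Otherwise, apply Lemma~\ref{lem:cub} to $p_J$ and $e_J$ on each $Q\in\cQ_J$, after rescaling. This gives measures $\nu_Q^U$ whose errors on $S\cap Q$ and $B\cap Q$ are at most $\eps\mu(Q)$. Let $\widehat S$ be the volume of the cubes added to $S$ before generation $J$, plus $\sum_Q\nu_Q^0(S)$. Then $|\widehat S-\mu(S)|\le\eps$. Put
\[
\Lambda_Q:=\nu_Q^0(B)+2\eps\mu(Q),\qquad \Lambda:=\sum_{Q\in\cQ_J}\Lambda_Q\le\mu(B)+3\eps.
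\]
By (b), $\nu_Q^U(B)\le\Lambda_Q$ for all $U$.

To generate a sample, choose $Q$ with probability $\Lambda_Q/\Lambda$ and draw $U$ uniformly. Return each atom $y\in B$ of $\nu^U_Q$ with probability $\nu^U_Q(\{y\})/\Lambda_Q$, and return $\dagger$ with the remaining probability. Let $\lambda$ be $\Lambda$ times the law of the result. On $B$ we have $\lambda=\sum_Q\IE(\nu_Q^U)$, so (c) gives $\lambda|_B\le\mu$ and (b) gives $\lambda(B)\ge\mu(B)-\eps$. The operation counts follow from (a), since $Q$ can be selected by binary search in $\lesssim L$ steps.
\end{proof}

\subsection{Error and Work Analysis}\label{ssec:main}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:num} and~\ref{as:prob} hold, and recall that $\eps=\alpha^{qL}$ and $\gamma=r/q$. For every $L\in\IN$ there is an estimator $\widehat P$ with
\[
\IE\big(|\widehat P-P|^2\big)^{1/2}\lesssim\eps
\]
whose work satisfies the following bounds in every run.
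\begin{enumerate}
\item[(i)] Without further hypotheses, $\Wk=o(\eps^{-2})$ as $L\to\infty$ if $\gamma<2$. Moreover, $\Wk\lesssim L^2\eps^{-2}$ if $\gamma=2$, and $\Wk\lesssim\eps^{-\gamma}$ if $\gamma>2$.
\item[(ii)] Under Assumption~\ref{as:reg}, if $\gamma<2$,
\[
\Wk\lesssim\eps^{-(\gamma+\tau-\gamma\tau/2)}=\eps^{-2+(2-\gamma)(2-\tau)/2}.
\]
\item[(iii)] Under Assumptions~\ref{as:reg} and~\ref{as:mixed},
\[
\Wk\lesssim
\begin{cases}
\eps^{-\tau}&\text{if }\gamma<\tau,\\
L^{1+\tau/2}\eps^{-\tau}&\text{if }\gamma=\tau,\\
\eps^{-\gamma}&\text{if }\gamma>\tau.
\end{cases}
\]
\end{enumerate}
In (ii), and in (iii) with $\gamma>\tau$, the number of elementary operations is smaller than the work bound by a positive power of $\eps$. In (iii) with $\gamma\le\tau$, it is $\lesssim L^{2s}$ times the work bound.
\end{theorem}

\begin{proof}
Except in (i) with $\gamma<2$, we use Definition~\ref{def:est} with the numbers $N_\ell$ and $b_\ell$ of Lemma~\ref{lem:sizes}. The error bound then follows from Proposition~\ref{prop:ips} once \eqref{eq:hier} is verified, and the work of the particle system is bounded by \eqref{eq:worksum}.

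\emph{Proof of (ii).} Take $\chi=2$, so that $\beta_\ell=\delta_\ell$. Take $F_\ell:=G_\ell$ and
\begin{equation}\label{eq:l0}
\ell_0:=\lfloor(1-\tau/2)L\rfloor,\qquad\text{so that}\qquad\delta_{\ell_0}\asymp\eps^{1-\tau/2}.
\end{equation}
Let $J$ be the least integer with $2^{-kJ}\le\delta_{\ell_0}$, and put $p_j:=I_jG_{\ell_0}$. By \eqref{eq:interp}, for $j\le J$,
\[
|p_j-G|\le|I_j(G_{\ell_0}-G)|+|I_jG-G|\lesssim\delta_{\ell_0}+2^{-kj}\lesssim2^{-kj}.
\]
Proposition~\ref{prop:enc} gives an enclosure with $\Lambda\lesssim\delta_{\ell_0}$. Together with Assumption~\ref{as:num}, this proves \eqref{eq:hier}. By \eqref{eq:tau}, the enclosure needs $\lesssim2^{(s-\kappa)J}\asymp\delta_{\ell_0}^{-\theta}\asymp\eps^{-\tau}$ solves of level $\ell_0$. Hence
\[
\Wk\lesssim\eps^{-\tau}\delta_{\ell_0}^{-\gamma}+\eps^{-2}\delta_{\ell_0}^{2-\gamma}\asymp\eps^{-\tau-\gamma(1-\tau/2)}.
\]

\emph{Proof of (iii).} Take $\chi=\tau$ and $\ell_0=0$, so that $\beta_\ell=\delta_\ell N_\ell^{-1/\theta}$. Let $j_\ell$ be the least integer with $2^{(s-\kappa)j_\ell}\ge N_\ell$. The $j_\ell$ are non-increasing, and $\delta_\ell2^{-kj_\ell}\asymp\beta_\ell$. Put $J:=j_0$ and
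\[
p_j:=\sum_{i=0}^LI_{\min\{j,j_i\}}\Delta_i,\qquad F_\ell:=G_\ell+\sum_{i=\ell+1}^LI_{j_i}\Delta_i.
\]
Thus $F_\ell$ corrects a solve of level $\ell$ by interpolants of all finer increments. We have $\|\Delta_i\|_{C^k}\lesssim\delta_i$ and $G_L=\sum_{i=0}^L\Delta_i$. So \eqref{eq:interp} and the geometric decay of $\beta_i$ give
\begin{align*}
|F_\ell-G|&\lesssim\eps+\sum_{i=\ell+1}^L\beta_i\lesssim b_{\ell+1},\\
|p_j-G|&\lesssim\eps+\sum_{i=0}^L\delta_i\big(2^{-kj}+2^{-kj_i}\big)\lesssim\eps+2^{-kj}+\beta_0.
\end{align*}
Since $\eps\lesssim\beta_0\asymp2^{-kJ}$, condition \eqref{eq:pj} holds. Proposition~\ref{prop:enc} gives $\Lambda\lesssim b_0$, and \eqref{eq:hier} follows.

To build the enclosure, we evaluate $\Delta_i$ only at the nodes of the cubes in $\cQ_0,\dots,\cQ_{j_i}$. There are $\lesssim2^{(s-\kappa)j_i}\lesssim N_i$ such nodes. Their values also determine $I_{j_i}\Delta_i$ on $B$, so an evaluation of $F_\ell$ needs just one new solve. The total work is therefore $\lesssim\sum_\ell N_\ell\delta_\ell^{-\gamma}$, and \eqref{eq:worksum} gives the claim.

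\emph{Elementary operations.} In both constructions $2^{(s-\kappa)J}\asymp N_{\ell_0}$ and $\sum_\ell N_\ell\lesssim N_{\ell_0}$. Forming $p_j$ on a cube, or correcting one solve, takes $\lesssim L$ operations. By Proposition~\ref{prop:enc}, the total is $\lesssim L^{2s}N_{\ell_0}$. In (ii) we have $N_{\ell_0}\asymp\eps^{-\tau}$. In (iii), $N_0$ is bounded by \eqref{eq:worksum}, and by $\eps^{-\gamma'}$ if $\gamma>\tau$. This proves the last two assertions.

\emph{Proof of (i).} Use the trivial enclosure, $\ell_0=0$ and $F_\ell:=G_\ell$. If $\gamma\ge2$, take $\chi=2$. Then \eqref{eq:hier} holds and \eqref{eq:worksum} is the stated bound.

Let $\gamma<2$. Define $A_\ell$ and $D_\ell$ with $b_\ell=\delta_\ell$ and $C_F=C_G\alpha^{-q}$, so that they do not depend on $L$. Fix $\max\{0,\gamma-1\}<\eta<\eta'<1$. Whether $y\in D_\ell$ can be decided with work $\sum_{i\le\ell}W_i\mathbf 1_{A_i}(y)$. By Lemma~\ref{lem:bias}, the $\mu$-mean of this work is $\lesssim\sum_{i\le\ell}\delta_i^{1-\gamma}\lesssim\delta_\ell^{-\eta}$.

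For $N\in\IN$ put $n_\ell:=\lceil(N\delta_\ell^{\eta'})^{1/s}\rceil$. Split $[0,1]^s$ into $n_\ell^s$ congruent cubes and average $\mathbf 1_{D_\ell}\circ\Psi$ over one uniform point from each, all points being independent. Let $\widehat P$ be the sum of these averages over $\ell\le L$. Its bias is $\lesssim\eps$ by Lemma~\ref{lem:bias}. Its expected work is $\lesssim\sum_{\ell\le L}(N\delta_\ell^{\eta'}+1)\delta_\ell^{-\eta}\lesssim N+\eps^{-1}$.

Let $v_\ell(n)$ be the squared $L^2$ distance from $\mathbf 1_{D_\ell}\circ\Psi$ to the piecewise constant functions on the grid with $n^s$ cubes. Then
\[
\operatorname{Var}(\widehat P)=\sum_{\ell=0}^L\frac{v_\ell(n_\ell)}{n_\ell^s}\le\frac{\omega(N)}{N},\qquad\omega(N):=\sum_{\ell=0}^\infty\delta_\ell^{-\eta'}v_\ell(n_\ell).
\]
We have $v_\ell(n)\le\mu(D_\ell)\lesssim\delta_\ell$, and $v_\ell(n)\to0$ as $n\to\infty$. By dominated convergence, $\omega(N)\to0$. Let $N$ be the least integer with $N\ge L\eps^{-\max\{\gamma,1\}}$ and $\omega(N)\le N\eps^2$. For each $c>0$, the integer $\lceil c\eps^{-2}\rceil$ satisfies both conditions when $L$ is large. Hence $N=o(\eps^{-2})$.

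Finally, the work is a sum of independent nonnegative terms, each $\lesssim\eps^{-\gamma}\le N/L$, with total mean $\lesssim N$. By Chernoff's inequality it exceeds $CN$ with probability at most $\eps^2$, if the constant $C$ is large enough. We stop before this budget is exceeded and return $0$ in that event. This adds at most $\eps^2$ to the mean square error.
\end{proof}

\begin{remark}
Part (i) improves all three cases of the theorem in \cite{AP} and needs no mixing hypothesis. For $\gamma\ge2$ its rates are those that \cite{EHM} obtains in expectation. For $\gamma<2$ it rests on the classical fact that stratification has variance $o(1/N)$; see \cite{Owen}, and \cite{TT} for stratified multilevel sampling. The exponent in (ii) is strictly below both $2$ and $\gamma+\theta$, the two benchmarks of Section~\ref{sec:known}. Part (iii) also removes the factor $L^2$ of \cite{EHM} at $\gamma=2$.
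\end{remark}

If only solves are counted, part (iii) extends to arbitrary measures with constants that do not involve the dimension. The hypothesis below is of the kind used in multilevel stochastic collocation \cite{TJWG}.

\begin{theorem}\label{thm:free}
Let Assumptions~\ref{as:num} and~\ref{as:prob} hold on an arbitrary probability space $(\cP,\mu)$, and let $\theta,C_2>0$. Suppose that, for all $\ell\in\IN_0$ and $N\ge1$, one can form from at most $C_2N$ values of $\Delta_\ell$ a measurable function $\Delta_{\ell,N}$ with
\[
\sup|\Delta_\ell-\Delta_{\ell,N}|\le C_2\delta_\ell N^{-1/\theta}.
\]
Then the error and work bounds of Theorem~\ref{thm:main}(iii) hold with $\tau=2\theta/(2+\theta)$. The constants depend only on $\theta$, $C_2$ and the data of the two assumptions.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:sizes} with $\chi=\tau$ and $\ell_0=0$. Put $p:=\sum_{i=0}^L\Delta_{i,N_i}$ and $F_\ell:=G_\ell+\sum_{i=\ell+1}^L\Delta_{i,N_i}$. Since $|\Delta_i-\Delta_{i,N_i}|\le C_2\beta_i$, we have $|F_\ell-G|\lesssim b_{\ell+1}$ and $|p-G|\le e$ for some $e\asymp b_0$. Take
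\[
S:=\{p<-e\},\qquad B:=\{|p|\le e\},\qquad\widehat S:=\mu(S),\qquad\lambda:=\mu|_B.
\]
These objects require no further solves, and $\Lambda\le2C_0e$. Thus \eqref{eq:hier} holds, and Proposition~\ref{prop:ips} and \eqref{eq:worksum} conclude the proof.
\end{proof}

\section{Optimality}\label{sec:lower}
An \emph{algorithm} chooses pairs $(y,\ell)$ adaptively and at random, and receives $G_\ell(y)$ at the price $W_\ell=\delta_\ell^{-\gamma}$. All other computation is free. Fix $s\ge2$, $k\ge1$, $C_G>0$ and $C_0,C_1\ge2$. Let $\mathfrak F$ be the class of problems $(G,(G_\ell)_\ell)$ satisfying Assumptions~\ref{as:num}--\ref{as:reg} with these constants. Let $\mathfrak F'$ be the subclass that also satisfies Assumption~\ref{as:mixed}.

\begin{theorem}\label{thm:lower}
There is $c_*>0$ such that the following holds for all $L\in\IN$.
\begin{enumerate}
\item[(a)] An algorithm with root mean square error at most $c_*\eps$ on all of $\mathfrak F$ has, on some problem in $\mathfrak F$, expected work $\gtrsim\eps^{-(\gamma+\tau-\gamma\tau/2)}$ if $\gamma<2$, $\gtrsim L^2\eps^{-2}$ if $\gamma=2$, and $\gtrsim\eps^{-\gamma}$ if $\gamma>2$.
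\item[(b)] The same statement holds for $\mathfrak F'$ with the three bounds of Theorem~\ref{thm:main}(iii).
\end{enumerate}
\end{theorem}
\begin{proof}
We first prove a general bound. Let $\chi\in\{\tau,2\}$ and let $\cL\subseteq\{0:L\}$ have $H\ge1$ elements. For $\ell\in\cL$ choose an $(s-1)$-th power of a positive integer with
\[
n_\ell\asymp\big(\sqrt H\,\delta_\ell/\eps\big)^\chi.
\]
This is possible because the right-hand side is at least one. Fix $\varphi\in C_c^\infty((0,1)^{s-1})$ with integral one. Split $[0,1]^{s-1}$ into $n_\ell$ congruent cubes, and let $\varphi_{\ell,i}$ be $\varphi$ transported to the $i$-th cube without changing its height. For signs $\xi_{\ell,i}\in\{\pm1\}$ and a small constant $c>0$, put
\[
\psi_\ell:=c\,\eps\sqrt{n_\ell/H}\,\sum_{i=1}^{n_\ell}\xi_{\ell,i}\varphi_{\ell,i}.
\]
Writing $y=(x,z)$ with $z\in[0,1]$, define
\[
G(y):=z-\frac12-\sum_{\ell'\in\cL}\psi_{\ell'}(x),\qquad G_\ell(y):=z-\frac12-\sum_{\ell'\in\cL,\ \ell'\le\ell}\psi_{\ell'}(x).
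\]

\emph{Membership in the classes.} Integration in $z$ gives $\mu(|G|\le t)\le2t$. Since $\chi\le2$, we have $\sup|\psi_\ell|\lesssim c\delta_\ell$. For small $c$, Assumption~\ref{as:num} therefore holds and $\sum_\ell|\psi_\ell|\le1/2$. Since $\theta=(s-1)/k$ and the bumps of one level have disjoint supports,
\[
\|\psi_\ell\|_{C^k}\lesssim c\,\eps H^{-1/2}n_\ell^{1/2+1/\theta}=c\,\eps H^{-1/2}n_\ell^{1/\tau}.
\]
If $\chi=\tau$, this is $\lesssim c\delta_\ell$, and the problem lies in $\mathfrak F'$ for small $c$. If $\chi=2$, it is $\lesssim c(H\delta_\ell^{2+\theta}\eps^{-2})^{1/\theta}$. The problem then lies in $\mathfrak F$ for small $c$, provided that
\begin{equation}\label{eq:adm}
H\,\delta_{\min\cL}^{2+\theta}\lesssim\eps^2.
\end{equation}

\emph{Information.} Let the signs be independent and uniform. We have
\[
P=\frac12+c\,\eps\sum_{\ell\in\cL}(Hn_\ell)^{-1/2}\sum_{i=1}^{n_\ell}\xi_{\ell,i}.
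\]
When the algorithm requests $G_\ell(x,z)$, reveal for every $\ell'\in\cL$ with $\ell'\le\ell$ the sign of the cube containing $x$. These signs determine the answer. Let $R_\ell$ be the number of signs of level $\ell$ revealed in total. Since $\sum_{\ell'\le\ell}W_{\ell'}\lesssim W_\ell$, we have $\sum_{\ell\in\cL}R_\ell W_\ell\lesssim\Wk$.

Condition on the internal randomness of the algorithm and on the revealed signs. The output is then fixed, while the other signs remain independent and uniform. Consequently
\[
\IE\big(|\widehat P-P|^2\big)\ge\frac{c^2\eps^2}{H}\sum_{\ell\in\cL}\Big(1-\frac{\IE(R_\ell)}{n_\ell}\Big).
\]
With $c_*:=c/2$, the error hypothesis forces $\sum_\ell\IE(R_\ell)/n_\ell\ge3H/4$. For some choice of signs, the expected work is therefore
\begin{equation}\label{eq:lb}
\gtrsim H\min_{\ell\in\cL}n_\ell W_\ell\asymp H^{1+\chi/2}\,\eps^{-\chi}\min_{\ell\in\cL}\delta_\ell^{\chi-\gamma}.
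\end{equation}

\emph{Choice of levels.} For (b), take $\chi=\tau$. The choices $\cL=\{0\}$, $\cL=\{0:L\}$ and $\cL=\{L\}$ in \eqref{eq:lb} give the bounds for $\gamma<\tau$, $\gamma=\tau$ and $\gamma>\tau$, respectively. The last choice also proves (a) for $\gamma>2$.

For (a) with $\gamma<2$, take $\chi=2$ and $\cL=\{\ell_0\}$ with $\ell_0$ from \eqref{eq:l0}. Condition \eqref{eq:adm} holds by \eqref{eq:tau}, and \eqref{eq:lb} becomes $\eps^{-2}\delta_{\ell_0}^{2-\gamma}\asymp\eps^{-(\gamma+\tau-\gamma\tau/2)}$. For $\gamma=2$, take $\chi=2$ and $\cL=\{\lceil(1-\tau/4)L\rceil:L\}$. Then $H\asymp L$, and the left-hand side of \eqref{eq:adm} is $\lesssim L\eps^{2+\theta/2}\lesssim\eps^2$. The bound \eqref{eq:lb} becomes $L^2\eps^{-2}$.
\end{proof}

\begin{remark}
Shifting $L$ by a constant changes all bounds by constant factors. Theorems~\ref{thm:main} and~\ref{thm:lower} thus determine the order of the optimal work on $\mathfrak F$ and $\mathfrak F'$ for all $q,r>0$. The choice $\chi=2$, $\cL=\{0\}$ satisfies Assumptions~\ref{as:num} and~\ref{as:prob} and gives the lower bound $\eps^{-2}$. So the bound $o(\eps^{-2})$ in Theorem~\ref{thm:main}(i), whose sample sizes depend on the problem, cannot be uniform. An additional hypothesis is necessary for a smaller worst-case exponent.
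\end{remark}

\section{Examples}\label{sec:examples}
\subsection{A Synthetic Example}
In \cite[Section 5.1]{AP}, the QoI is a quadratic function of $s=2$ uniform parameters. The error $G_\ell-G$ is $2^{-q\ell}$ times a trigonometric function whose derivatives are bounded uniformly in $\ell$. After rescaling the square, all four assumptions hold with $k=1$, which gives $\tau=2/3$. For the three pairs of rates in the convergence tests of that section, the work bounds compare as follows.
\begin{center}
\begin{tabular}{l|ccc}
$(q,r)$ & $(2,3)$ & $(2,4)$ & $(2,5)$\\ \hline
MLIPS \cite{AP} & $\eps^{-2}$ & $L^4\eps^{-2}$ & $L\eps^{-5/2}$\\
Selective refinement \cite{EHM} & $\eps^{-2}$ & $L^2\eps^{-2}$ & $\eps^{-5/2}$\\
Theorem~\ref{thm:main}(iii) & $\eps^{-3/2}$ & $\eps^{-2}$ & $\eps^{-5/2}$
\end{tabular}
\end{center}

\subsection{A Diffusion Problem}
Let $v_y$ solve $-\nabla\cdot(a_y\nabla v_y)=f$ on a convex polygon, with zero boundary values and $f\in L^2$. Let $a_y=a_0+\sum_{i=1}^sy_ia_i$ with Lipschitz functions $a_i$, where $y$ is uniform on $[0,1]^s$ and $a_y$ is uniformly positive. Let $G(y)$ be $\int v_y$ minus a threshold for which Assumption~\ref{as:prob} holds. Piecewise linear Galerkin approximations on quasi-uniform meshes of size $2^{-\ell}$, with a solver of linear complexity, give $q=r=2$.

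On a complex neighbourhood of $[0,1]^s$, the real part of $a_y$ stays uniformly positive. There $G$ and $G_\ell$ are holomorphic, and the usual duality argument gives $|G-G_\ell|\lesssim4^{-\ell}$ uniformly. Cauchy's estimates then yield Assumptions~\ref{as:reg} and~\ref{as:mixed} for every $k$. The choice $k=s$ gives $\tau<1=\gamma$. For every fixed $s\ge2$, the total cost is therefore $O(\eps^{-1})$, where \cite{AP,EHM} give $O(\eps^{-2})$.

\section{Conclusions}\label{sec:concl}
For $q>r/2$, the Monte Carlo cost of a failure probability can always be improved asymptotically, and H\"older regularity improves its exponent. For smoothness $k\ge1$, the resulting bounds are optimal.

The results have limits. The constants in Theorem~\ref{thm:main}(ii) and (iii) grow quickly with $s$ and $k$, and we have not tested the method numerically. Theorem~\ref{thm:free} is independent of the dimension but counts only solves. The constructions take $k$ and $C_1$ as inputs, in addition to the constant $C_G$ already required in \cite{AP}. Adaptation to unknown smoothness, and lower bounds for $k<1$, are left open.

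\appendix
\section{Number of Samples per Level}\label{app:samples}
We prove Lemma~\ref{lem:sizes}. For a small constant $\zeta>0$, set
\[
N_\ell:=\Big(\frac{\delta_\ell}{\eps a_\ell}\Big)^{\chi},\qquad
a_\ell:=\begin{cases}
(\delta_\ell/\delta_{\ell_0})^\zeta&\text{if }\gamma<\chi,\\
(L+1)^{-1/2}&\text{if }\gamma=\chi,\\
(\eps/\delta_\ell)^\zeta&\text{if }\gamma>\chi.
\end{cases}
\]
Then $a_\ell\le1$, $N_\ell\ge1$ and $\sum_\ell a_\ell^2\lesssim1$. Moreover,
\[
\beta_\ell=\eps a_\ell N_\ell^{1/2}=\delta_\ell^{\chi/2}(\eps a_\ell)^{1-\chi/2}.
\]
The sequences $N_\ell$, $\beta_\ell$ and $N_\ell/\beta_\ell$ are geometric. As $\zeta\to0$, their ratios tend to $\alpha^{q\chi}$, $\alpha^{q\chi/2}$ and $\alpha^{q\chi/2}$, so all three decay for small $\zeta$. Both terms of $b_\ell/N_\ell=\beta_\ell/N_\ell+\eps/N_\ell$ then grow geometrically, and
\[
\sum_\ell\frac{b_\ell^2}{N_\ell}\le2\eps^2\sum_\ell\big(a_\ell^2+N_\ell^{-1}\big)\lesssim\eps^2.
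\]
If $\ell_0=0$, then $a_0\gtrsim\eps^\zeta$, so $\beta_0\gtrsim\eps^{(1+\zeta)(1-\chi/2)}\ge\eps$ for small $\zeta$. If $\gamma\ne\chi$, we also require $\zeta\chi<|\chi-\gamma|$.

\emph{Case $\gamma<\chi$.} The terms $N_\ell\delta_\ell^{-\gamma}=\eps^{-\chi}\delta_{\ell_0}^{\zeta\chi}\delta_\ell^{\chi-\gamma-\zeta\chi}$ decay geometrically. Their sum is of the order of the first term, and $a_{\ell_0}=1$.

\emph{Case $\gamma=\chi$.} There are at most $L+1$ terms, each equal to $(L+1)^{\chi/2}\eps^{-\chi}$.

\emph{Case $\gamma>\chi$.} With $\gamma':=\chi(1+\zeta)<\gamma$ we have $N_\ell=(\delta_\ell/\eps)^{\gamma'}\le\eps^{-\gamma'}$. The terms grow geometrically, and the last one is $\eps^{-\gamma}$. \qed

\section{Cubature on Polynomial Sublevel Sets}\label{app:cub}
We prove Lemma~\ref{lem:cub} by applying the trapezoidal rule \cite{TW} on the cells of a cylindrical decomposition. A related numerical scheme is given in \cite{Saye}, and a different route to high-precision volumes in \cite{LMS}. The use of holomorphic extensions of cells to obtain uniform bounds follows an idea of \cite{BN}.

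In this appendix, constants depend only on the dimension and the degree. A set is \emph{tame} if it is described by a bounded number of real polynomial equations and inequalities of bounded degree, with arbitrary coefficients. A map is tame if its graph is, where $\mathbb C$ is identified with $\IR^2$. We use the following standard facts \cite[Chapters 5 and 11]{BPR}. Boolean combinations and projections of tame sets are tame. A tame set has boundedly many connected components, and each of them is tame.

Let $\sigma(u):=1/(1+\exp(-u))$, applied to vectors componentwise. For $0<\vartheta\le\pi/4$, it maps the strip $|\operatorname{Im}u|<\vartheta$ biholomorphically onto
\[
\Omega_\vartheta:=\{w/(1+w):\ w\ne0,\ |\arg w|<\vartheta\}.
\]
This set is the intersection of two open discs, so it is convex and tame. Its points satisfy $t\ne0,1$ and
\begin{equation}\label{eq:lens}
|\arg t|<\pi/4,\qquad|\arg(1-t)|<\pi/4.
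\end{equation}
For $t=\sigma(u)\in\Omega_\vartheta^n$ we write $t^\circ:=\sigma(\operatorname{Re}u)\in(0,1)^n$.

\begin{lemma}\label{lem:log}
Let $f$ be holomorphic, tame and without zeros on $\Omega_\vartheta^n$. There is $\vartheta'\in(0,\vartheta)$, depending only on $n$, $\vartheta$ and the tameness bounds, such that any holomorphic logarithm of $f$ satisfies
\[
|\log f(t)-\log f(t^\circ)|\le\pi/8\qquad\text{for all }t\in\Omega_{\vartheta'}^n.
\]
\end{lemma}
\begin{proof}
On a segment in $\Omega_\vartheta^n$, the set where $f$ is real has at most $K$ components, with $K$ bounded. The function $\operatorname{Im}\log f$ is constant on each component and changes by at most $\pi$ on each complementary interval. By convexity, its oscillation on $\Omega_\vartheta^n$ is at most $(K+1)\pi$. Apply the Borel--Carath\'eodory inequality to $\log f\circ\sigma$ in each variable, on discs of radius $\vartheta/2$. It bounds the first derivatives by a multiple of $(K+1)/\vartheta$ wherever $|\operatorname{Im}u|_\infty<\vartheta/2$. Integration from $\operatorname{Re}u$ to $u$ gives the claim for small $\vartheta'$.
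\end{proof}

\begin{lemma}\label{lem:cells}
Let $R\ne0$ be a real polynomial in $s$ variables. There are $\vartheta>0$ and $K$, depending only on $s$ and a bound on $\deg R$, and at most $K$ tame holomorphic maps $\phi:\Omega_\vartheta^s\to\mathbb C^s$ with the following properties.
\begin{enumerate}
\item[(a)] On $(0,1)^s$ they are real diffeomorphisms with positive Jacobian determinant $\jac\phi$. Their images are disjoint subsets of $(0,1)^s$ and cover it up to a null set.
\item[(b)] On $\Omega_\vartheta^s$, the function $R\circ\phi$ has no zeros and $|\jac\phi|\le K$.
\item[(c)] The maps can be enumerated, and $\phi$ and $\jac\phi$ evaluated at a real point, in at most $K$ elementary operations.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $s$. The case $s=0$ is trivial. Write $y=(x,z)$ with $z$ scalar, and put $\Pi(x,z):=z(1-z)R(x,z)$.

\emph{Projection.} Over the algebraic closure of $\IR(x)$, the roots in $z$ of the resultant
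\[
\operatorname{Res}_w\big(\Pi(x,w),\Pi(x,2z-w)\big)
\]
are the midpoints of all pairs of roots of $\Pi$, including the roots themselves. Its leading coefficient in $z$ is a nonzero constant times a power of that of $\Pi$. Let $\Pi^*$ be its squarefree part in $\IR(x)[z]$, with denominators cleared. Let $R'(x)$ be the product of the leading coefficients of $\Pi$ and $\Pi^*$ and the discriminant of $\Pi^*$. This is a nonzero real polynomial of bounded degree. It is obtained by boundedly many arithmetic operations and zero tests.

In $\IR(x)[z]$, the polynomial $\Pi^*$ divides the resultant, and the resultant divides a power of $\Pi^*$. These relations survive specialization wherever the leading coefficients do not vanish. So for complex $x$ with $R'(x)\ne0$, the roots of $\Pi^*(x,\cdot)$ are simple and are exactly the midpoints of pairs of roots of $\Pi(x,\cdot)$.

\emph{Lifting.} Apply the induction hypothesis to $R'$, and let $\phi'$ be one of the resulting maps. Since $\Omega_\vartheta^{s-1}$ is simply connected, the roots of $\Pi^*(\phi'(t),\cdot)$ form holomorphic branches that never meet. Their graphs are the components of a tame set, so the branches are tame. The constants $0$ and $1$ are among them.

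By continuity of roots and connectedness, each branch is either always or never a root of $\Pi(\phi'(t),\cdot)$. For the same reason, on $(0,1)^{s-1}$ each branch is either always or never real, and the real branches keep their order. For every pair of consecutive real branches $0\le a<b\le1$, define
\[
\phi(t,t_s):=\big(\phi'(t),\ a(t)+t_s(b(t)-a(t))\big),\qquad\text{so that}\qquad\jac\phi=(b-a)\jac\phi'.
\]
These maps are tame and holomorphic, and satisfy (a) and (c). Lemma~\ref{lem:log}, applied to $b-a$, gives $|b-a|\le\exp(\pi/8)$ after $\vartheta$ is reduced. This bounds the Jacobian.

\emph{Absence of zeros.} Let $\rho$ be a branch that is a root of $\Pi$, and put $f:=(\rho-a)/(b-a)$. We must show that $f(t)\notin\Omega_\vartheta$. This is clear if $\rho$ is $a$ or $b$. Otherwise, neither $f$ nor $1-f$ has zeros.

At the real point $t^\circ$, the number $\operatorname{Re}\rho=(\rho+\bar\rho)/2$ is a real root of $\Pi^*$. Hence it does not lie strictly between $a$ and $b$, and so $\operatorname{Re}f(t^\circ)\le0$ or $\operatorname{Re}(1-f(t^\circ))\le0$. Apply Lemma~\ref{lem:log} to $f$ and $1-f$, reducing $\vartheta$ once more. We obtain $|\arg f(t)|\ge3\pi/8$ or $|\arg(1-f(t))|\ge3\pi/8$ for the principal arguments. By \eqref{eq:lens}, $f(t)\notin\Omega_\vartheta$. Thus $\Pi\circ\phi$, and with it $R\circ\phi$, has no zeros.
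\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cub}]
Apply Lemma~\ref{lem:cells} to $R:=p^2-e^2$, or to $R:=1$ if $p$ is constant. Each cell $\phi((0,1)^s)$ is connected and avoids the zeros of $R$. It therefore lies inside or outside each of the two sets $A$. The volume of the cell is the integral over $\IR^s$ of
\[
g_\phi(u):=(\jac\phi)(\sigma(u))\prod_{i=1}^s\sigma'(u_i).
\]
This function is holomorphic for $|\operatorname{Im}u|_\infty<\vartheta$, and there $|g_\phi(u)|\le K\exp(-|\operatorname{Re}u|_1)$. Shifting contours shows that its Fourier transform satisfies $|\widehat g_\phi(\xi)|\le C\exp(-\vartheta|\xi|_1/2)$.

For $T\ge1$, let $\nu^U$ place the mass $T^{-s}g_\phi(u)$ at the point $\phi(\sigma(u))$, for every $\phi$ and every
\[
u\in T^{-1}(\mathbb Z^s+U)\cap[-T,T]^s.
\]
By Poisson summation, the sum over the whole lattice differs from $\int g_\phi$ by at most $C\exp(-\pi\vartheta T)$, for every $U$. The omitted nodes contribute at most $C\exp(-T)$. There are at most $K$ cells, so $T=C'\log(2/\eps)$ with $C'$ large gives (b). The number of nodes is at most $CT^{2s}$, which gives (a).

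Finally, averaging over $U$ turns the lattice sum into an integral. By a change of variables, $\IE(\nu^U)$ is the restriction of $\mu$ to the union of the disjoint sets $\phi(\sigma([-T,T]^s))$. This gives (c).
\end{proof}

\end{document}
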